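# Exploration Enhanced Expected Improvement Has Near-Optimal Regret on Generic Objectives Without Variance Inflation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian optimization is usually run with the Gaussian process posterior as it stands. For a fixed objective observed in noise, the known regret bounds on continuous domains instead require the variance or the incumbent to be raised by a prescribed amount. Exploration enhanced expected improvement (E³I) was designed to explore enough without such a parameter, but its published regret proof is invalid. We prove that no inflation is needed for any objective in the reproducing kernel Hilbert space with nondegenerate critical points and a unique maximizer, a generic condition. For the square exponential kernel, in any dimension and with any number of Thompson samples, E³I has cumulative regret $\sqrt T(\log\log T)^{O(d)}$ almost surely. This is optimal up to the iterated logarithms. The same bound holds for expected improvement over the best posterior mean. We obtain regret $o(\sqrt T\log^{5/2}T)$ for uninflated Thompson sampling and for smooth Matérn kernels with refitted hyperparameters. The key is that these methods place their queries so that their own posterior remains nearly calibrated.

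## 1 Introduction

*Bayesian optimization* searches for the maximum of an expensive function by fitting a *Gaussian process* to noisy evaluations and querying where an *acquisition function* is largest. *Expected improvement* (EI) is a popular acquisition function, largely because it has no exploration parameter to set.

The standing concern about EI is that it may settle on a lower peak and never leave. Berk *et al.* [4] addressed this with E³I, which measures improvement over the maxima of posterior samples. They stated that E³I has regret of order $\sqrt T$, up to logarithms, on a fixed function in the reproducing kernel Hilbert space (RKHS) of the square exponential kernel. Their proof, however, uses a lemma from [10] that is now known to be false [14, 16].

The difficulty goes beyond that lemma. For a fixed function and adaptively chosen queries, the posterior mean can be wrong by many posterior standard deviations [8, 9]. The available bound is about $\sqrt{\gamma_T}$ of them, where $\gamma_T$ is the maximum information gain. An unmodified posterior only leads an algorithm to points within about $\sqrt{\log T}$ standard deviations of the incumbent. Existing frequentist analyses close this gap by changing the algorithm.

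We show that the change is unnecessary for generic objectives. For the square exponential kernel, with probability at least $1-\delta$, E³I satisfies

$$R_T\le C\sqrt T\,\Big[\big(\log\log(4T/\delta)\big)^{d+1}+\log(1/\delta)\Big]^{5/2}+C\delta^{-C}\qquad\text{for all }T.$$

The constant depends on the objective. The algorithm uses no stopping rule, and needs neither the norm of the objective, the true noise level, $T$ nor $\delta$.

The proof makes use of exploitation. Even with a poor posterior, the queries gather at critical points of the objective, and $n$ queries near such a point spread over a distance of about $n^{-1/4}$. The design is thus described, up to logarithmic factors, by finitely many counts. This leaves little room for adaptive bias, and the error falls to $o(\sqrt{\log T})$ standard deviations over the whole domain. The method's own exploration then suffices to leave every wrong peak.

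Section 2 gives the setting, and Section 3 proves the regret bounds. Section 4 treats other acquisition functions, refitted hyperparameters and lower bounds.

## 2 Bayesian Optimization and Expected Improvement

We describe the objective, the model and the acquisition functions in turn.

### 2.1 Bayesian Optimization

A fixed function $f$ is to be maximized on $\mathcal X=[0,1]^d$. In round $t$ we choose $x_t$ and observe $y_t=f(x_t)+\epsilon_t$. Given everything up to and including the choice of $x_t$, the noise is centred and $\sigma_n$-sub-Gaussian. We write $f^*=\max f$, $\Delta(x)=f^*-f(x)$ and $R_T=\sum_{t\le T}\Delta(x_t)$.

For $z\in\mathcal X$ let $J=J(z)=\{j:0<z_j<1\}$. We call $z$ *critical* if $\nabla_Jf(z)=0$, and denote the set of critical points by $Z$. It contains every vertex and every local maximizer.

**Assumption 1.** The maximizer $x^*$ is unique. At each $z\in Z$, the $J\times J$ block of the Hessian is nonsingular and $\partial_jf(z)\ne0$ for all $j\notin J$.

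This is the usual Morse condition on a box. It allows any number of peaks, as well as maxima on the boundary. Appendix B shows that it is generic.

### 2.2 Gaussian Process

The model has prior $\mathcal{GP}(0,k)$ and noise variance $\lambda>0$, which need not equal $\sigma_n^2$. Let $H$ be the RKHS of $k$, with norm $\|\cdot\|$, and let $k_x=k(\cdot,x)$.

**Assumption 2.** We have $f\in H$ and $k(x,x)>0$ on $\mathcal X$. For some $\nu>2d$, the space $H$ embeds continuously in the Hölder space $C^\nu(\mathcal X)$.

Here $C^\nu$ means that the derivatives of order $\lceil\nu\rceil-1$ are Hölder continuous with exponent $\nu+1-\lceil\nu\rceil$. The embedding holds for every $C^\infty$ kernel, including the square exponential kernel $k_{SE}(x,y)=e^{-|x-y|^2/(2l^2)}$. It also holds for Matérn kernels of smoothness greater than $2d$.

Define

$$B_t=\frac1\lambda\sum_{i\le t}k_{x_i}\otimes k_{x_i},\qquad V_t=I+B_t,\qquad S_t=\frac1\lambda\sum_{i\le t}\epsilon_ik_{x_i},\qquad\|h\|_t^2=\langle h,V_th\rangle .$$

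The posterior mean and standard deviation are

$$\mu_t=f+V_t^{-1}(S_t-f),\qquad \sigma_t(x)=\sup\{|h(x)|:\|h\|_t\le1\}.\tag{1}$$

With the random multiplier $\beta_t=1+\|f\|+\|V_t^{-1/2}S_t\|$, it follows that

$$\|\mu_t-f\|_t\le\beta_t,\qquad|\mu_t(x)-f(x)|\le\beta_t\sigma_t(x),\qquad\|\mu_t\|\le2\beta_t.\tag{2}$$

Put $s_t=\sigma_{t-1}(x_t)$ and $\Gamma_T=\log\det V_T=\sum_{t\le T}\log(1+s_t^2/\lambda)$. This identity [13] and $I\preceq V_{t-1}\preceq CtI$ give

$$\sum_{t\le T}s_t^2\le C\Gamma_T,\qquad ct^{-1/2}\le\sigma_{t-1}(x)\le C.\tag{3}$$

The positive constants $c,C$ may change from line to line. They may depend on $f$, the model, the noise level and the method, but never on $t$, $T$ or $\delta$.

Fix $a$ with $d/(2\nu+d)<a<1/5$ and let $\omega(N)=N^a$. For $k_{SE}$, take $\omega(N)=(\log N)^{d+1}$ instead. For $\delta\in(0,1/2]$ set

$$\ell_T=\log(4T/\delta),\qquad w_T=\omega(\ell_T^5)+\log(1/\delta).$$

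Since $\ell_T\ge2$, a constant factor can be absorbed into a power of $\ell_T$. We have $\log\ell_T\le Cw_T\le C\ell_T$. Moreover $\omega(\ell^5)=o(\ell)$, so for each $C$ there is a $C'$ with

$$e^{Cw_T}\le C'T^{1/4}\delta^{-C'}.\tag{4}$$

### 2.3 Acquisition Functions

Within round $t$ we write $\mu,\sigma$ for $\mu_{t-1},\sigma_{t-1}$, and $\mathbb E_t$ for expectation given the earlier rounds. Let $x^+$ maximize $\mu$, and put $\mu^+=\mu(x^+)$, $\sigma^+=\sigma(x^+)$ and

$$U_t(b)=\max_x\{\mu(x)+b\sigma(x)\}.$$

**Expected Improvement.** Let $\tau(v)=v\Phi(v)+\phi(v)$, where $\Phi$ and $\phi$ are the standard normal distribution function and density. The expected improvement over an incumbent $u$ is

$$\mathrm{EI}(x;u)=\sigma(x)\,\tau\Big(\frac{\mu(x)-u}{\sigma(x)}\Big).$$

It is strictly increasing in $\mu(x)$ and $\sigma(x)$, and decreasing in $u$. For $v\ge0$ we use the elementary bounds $ce^{-2v^2/3}\le\tau(-v)\le e^{-v^2/2}$ and $\tau(v)\le1+v$.

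**Exploration Enhanced Expected Improvement.** Given a distribution $Q_t$ of incumbents, let $x_t$ be any measurably chosen maximizer of

$$\alpha_t(x)=\int\mathrm{EI}(x;u)\,Q_t(du).\tag{5}$$

For E³I, $Q_t$ is the empirical distribution of the maxima $g_1^*,\dots,g_M^*$ of $M$ independent posterior sample paths. We also allow $M=\infty$, where $Q_t$ is the exact law of such a maximum. By EI we mean the choice $Q_t=\delta_{\mu^+}$. The sample paths are exact; we do not analyse the random feature approximation used in [4].

## 3 Analysis of the E³I Method

We first reduce E³I to one inequality relating exploration and exploitation. We then bound the regret of every method that satisfies it, and sharpen the bound for E³I.

### 3.1 Thompson Sampling

**Lemma 1.** (Dudley's bound and the Borell–TIS inequality [3]) *Let $Y$ be the supremum of the absolute value of a continuous centred Gaussian process on $\mathcal X$ with variances at most 1. Then $\mathbb P(Y>\mathbb EY+v)\le e^{-v^2/2}$ for $v\ge0$. If $L\ge2$ and, for every $\varepsilon\le1$, at most $L\varepsilon^{-d}$ balls of radius $\varepsilon$ in the canonical metric cover $\mathcal X$, then $\mathbb EY\le C\sqrt{\log L}$.*

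A Thompson sample is $g=\mu+W$, where $W$ is a centred Gaussian process with canonical metric

$$\mathrm d_t(x,y)=\sup\{|h(x)-h(y)|:\|h\|_{t-1}\le1\}\le C|x-y|.$$

Note that $|\sigma(x)-\sigma(y)|\le\mathrm d_t(x,y)$. For any function $\tilde\sigma\ge\sigma$, the canonical metric of $W/\tilde\sigma$ is at most

$$\frac{\mathrm d_t(x,y)+|\tilde\sigma(x)-\tilde\sigma(y)|}{\tilde\sigma(x)}.\tag{6}$$

Define the *level* $\xi_t$ of round $t$ as the smallest $\xi\ge1$ such that

$$Q_t\big(u\le U_t(\xi)\big)\ge\tfrac12,\qquad Q_t\big(u<\mu^+-v\sigma^+\big)\le e^{-v^2/2}\quad\text{for all }v\ge\xi.\tag{7}$$

**Lemma 2.** *For EI, and for E³I with any $M\le\infty$, with probability at least $1-\delta$ we have $\xi_t\le C\sqrt{\ell_t}$ for all $t$.*

*Proof.* EI has level 1. For E³I, let $Y=\sup|W|/\sigma$. By (3), the metric (6) with $\tilde\sigma=\sigma$ is at most $C\sqrt t\,|x-y|$. Hence $\mathbb E_tY\le C\sqrt{\log(et)}$. Also $\mu^+-Y\sigma^+\le g^*\le U_t(Y)$.

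For finite $M$, apply the tail bound of Lemma 1 to each sample with failure probability $\delta/(2Mt^2)$. For $M=\infty$, the first condition in (7) follows from Markov's inequality, and the second from $g^*\ge g(x^+)$. □

### 3.2 Exploration and Exploitation

**Lemma 3.** *Every maximizer $x_t$ of (5) satisfies*

$$U_t(b)-\mu(x_t)\le Ce^{3b^2}\Big(\xi_t+\sqrt{\log(e+ts_t^2)}\Big)s_t\qquad\text{for all }b\ge1.$$

*Proof.* Write $m=\mu(x_t)$ and $s=s_t$. We have $s\ge\sigma^+$, since otherwise $\alpha_t(x^+)>\alpha_t(x_t)$. Evaluating $\alpha_t$ at a point attaining $U_t(\xi_t)$ gives

$$\alpha_t(x_t)\ge ct^{-1/2}\tau(-\xi_t)\ge ct^{-1/2}e^{-\xi_t^2}.$$

Let $\kappa=C_0\big(\xi_t+\sqrt{\log(e+ts^2)}\big)$ and $u_0=\mu^+-\kappa s$. For $u<u_0$ we have $\mathrm{EI}(x_t;u)\le s+\mu^+-u$. Integrating the tail bound in (7), and taking $C_0$ large, we get

$$\int_{u<u_0}\mathrm{EI}(x_t;u)\,Q_t(du)\le s(2+\kappa)e^{-\kappa^2/2}<\tfrac12\alpha_t(x_t).$$

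Therefore

$$\int_{u\ge u_0}\mathrm{EI}(x_t;u)\,Q_t(du)>\tfrac12\alpha_t(x_t)>s\tau(-\kappa).\tag{8}$$

In particular $\mathrm{EI}(x_t;u_0)>s\tau(-\kappa)$, which means that $\mu^+-m<2\kappa s$.

Let $x$ attain $U_t(b)$ and put $s'=\sigma(x)$. Suppose that $s'\ge2(1+\kappa)s/\tau(-2b)$, so that $s'\ge2s$. Take $u\ge u_0$ and set $v=(u-m)/s\ge-\kappa$. Since $\mu(x)+bs'\ge m$,

$$\frac{u-\mu(x)}{s'}\le b+\frac{\max(v,0)}2 .$$

If $v\ge2b$, then $\mathrm{EI}(x;u)\ge s'\tau(-v)\ge2\,\mathrm{EI}(x_t;u)$. If $v<2b$, then $\mathrm{EI}(x;u)\ge s'\tau(-2b)\ge2(1+\kappa)s\ge2\,\mathrm{EI}(x_t;u)$. By (8), $\alpha_t(x)>\alpha_t(x_t)$, a contradiction. Thus

$$U_t(b)-m\le2\kappa s+2b(1+\kappa)s/\tau(-2b)\le Ce^{3b^2}\kappa s.\qquad\square$$

We call a method *balanced* if there is a constant $K$ with the following property. For each $\delta$, with probability at least $1-\delta$, there are numbers $\eta_t\ge s_t$ such that

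$$U_t(b)-\mu_{t-1}(x_t)\le e^{Kb^2}\eta_t\qquad\text{for all }t\text{ and all }b\ge1,\tag{9}$$

$$\sum_{t\le T}\eta_t^2\le K\ell_T(\Gamma_T+\ell_T)\qquad\text{for all }T.\tag{10}$$

By (3) and Lemmas 2 and 3, both EI and E³I are balanced, with

$$\eta_t=C\Big(\xi_t+\sqrt{\log(e+ts_t^2)}\Big)s_t.\tag{11}$$

### 3.3 Convergence

Bull [5] obtained rates for EI without noise. For a fixed RKHS function observed in noise, Wang and de Freitas [21] and Tran-The *et al.* [16] multiply the posterior variance by a factor of order $\gamma_t$. Chowdhury and Gopalan [6] do the same for Thompson sampling. This approach yields regret of order $\gamma_T\sqrt T$, up to logarithms, uniformly over an RKHS ball. Wang *et al.* [20] instead shift the incumbent by a frequentist confidence width. Nguyen *et al.* [10] and Berk *et al.* [4] use neither device. However, they bound the accumulated posterior variance at $x^*$ by the information gain, which is only valid at the queried points (see [14]).

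More is known when $f$ is drawn from the prior, since the posterior is then calibrated by assumption. Takeno *et al.* [14] treat E³I with $M=1$, and Wang *et al.* [19] treat EI. Iwazaki [7] and Takeno and Iwazaki [15] localize the information gain to obtain $O(\sqrt T\log T)$ for GP-UCB and Thompson sampling with $k_{SE}$. Wang [18] studies estimated hyperparameters in this setting. On the frequentist side, Abeille *et al.* [2] avoid inflation in finite-dimensional linear bandits with smooth, strongly convex action sets. Shekhar and Javidi [12] give instance-dependent bounds for a purpose-built kernel algorithm.

To our knowledge, the bounds below are the first frequentist regret bounds for unmodified E³I, EI or Thompson sampling with noise and these kernels on a continuous domain. They draw on several earlier ideas. Lemma 3 develops the comparison of EI with confidence bounds in [21, 14]. Lemma 6 splits a determinant as in [17], and Lemma 8 localizes in the spirit of [7]. Our union bound over regularizers is a form of peeling, as used for well-conditioned designs in [23]. The main new step is Lemma 9, which determines the shape of the design before the method is known to have found the right peak.

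**Lemma 4.** (Abbasi-Yadkori [1]; see also [22]) *Let $A\succeq I$ be a deterministic bounded operator on $H$. With probability at least $1-\delta$, for all $t$,*

$$\langle S_t,(A+B_t)^{-1}S_t\rangle\le\frac{\sigma_n^2}\lambda\Big[\log\det\big(I+A^{-1/2}B_tA^{-1/2}\big)+2\log\frac1\delta\Big].$$

This is the self-normalized inequality for the features $\lambda^{-1/2}A^{-1/2}k_{x_i}$.

We measure closeness to the critical points by

$$\rho_z(x)=\sum_{j\in J(z)}(x_j-z_j)^2+\sum_{j\notin J(z)}|x_j-z_j|,\qquad\rho=\min_{z\in Z}\rho_z.$$

Since $|x-z|^2\le\rho_z(x)$, Taylor's theorem gives, for $h\in H$,

$$\big|h(x)-h(z)-\nabla_Jh(z)\cdot(x-z)_J\big|\le C\|h\|_{C^2}\,\rho_z(x)\le C\|h\|\,\rho_z(x).\tag{12}$$

**Lemma 5.** *The set $Z$ is finite. On $\mathcal X$ we have $c\rho_{x^*}\le\Delta\le C\rho_{x^*}$ and $\rho\le CF$, where*

$$F(x)=\sum_j|\partial_jf(x)|\min\{|\partial_jf(x)|,\,x_j,\,1-x_j\}.$$

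*Proof.* The function $F$ is continuous and vanishes exactly on $Z$. Near $z\in Z$, its $j$th term equals $(\partial_jf)^2$ for $j\in J$, and is at least $c|x_j-z_j|$ for $j\notin J$. The nonsingular Hessian block gives $|(x-z)_J|\le C|\nabla_Jf(x)|+C|(x-z)_{J^c}|$. So $\rho_z\le CF$ near $z$. Hence the points of $Z$ are isolated, and compactness gives both finiteness and $\rho\le CF$.

At $x^*$ the Hessian block is negative definite, and the inward derivatives in the other coordinates are negative. Taylor's theorem gives the bounds on $\Delta$ near $x^*$. Uniqueness of $x^*$ extends them to $\mathcal X$. □

Partition $\mathcal X$ into cells $\mathcal X_z$ on which $\rho=\rho_z$. Outside $\mathcal X_{x^*}$ we have $\Delta\ge c$. Let

$$H_0=\{h\in H:h(z)=0,\ \nabla_{J(z)}h(z)=0\text{ for all }z\in Z\}.$$

This subspace has finite codimension, and its elements satisfy $|h|\le C\|h\|\rho$.

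**Lemma 6.** *Let $B=\lambda^{-1}\sum_{t\in\mathcal T}k_{x_t}\otimes k_{x_t}$ for a finite set $\mathcal T$, and let $N\ge\max\{2,\sum_{t\in\mathcal T}\rho(x_t)^2\}$. Suppose that $A\succeq I$ is the identity on $H_0$ and that $B\preceq N^qA$. Then*

$$\log\det\big(I+A^{-1/2}BA^{-1/2}\big)\le C_q\,\omega(N).$$

*Proof.* For $\varepsilon\in(0,1)$, Appendix A gives a closed subspace $H_\varepsilon\subset H_0$ on which $|h|\le C\varepsilon\|h\|\rho$. Its codimension $D$ in $H$ is at most $C\varepsilon^{-d/\nu}$, and at most $C\log^d(e/\varepsilon)$ for $k_{SE}$.

Let $P$ be the orthogonal projection onto $H_\varepsilon$. Since $A^{-1/2}P=P$, the compression of $A^{-1/2}BA^{-1/2}$ to $H_\varepsilon$ has trace $\lambda^{-1}\sum_{\mathcal T}\|Pk_{x_t}\|^2\le C\varepsilon^2N$. The determinant of a positive definite block matrix is at most the product of the determinants of its diagonal blocks. So the left side is at most

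$$D\log(1+N^q)+C\varepsilon^2N.$$

Take $\varepsilon=N^{-\nu/(2\nu+d)}$, or $\varepsilon=N^{-1/2}$ for $k_{SE}$. □

For a vector of counts $n=(n_z)_{z\in Z}$, define a positive semidefinite operator $\Lambda_n$, which vanishes on $H_0$, by

$$\langle h,\Lambda_nh\rangle=\sum_{z\in Z}\Big(n_zh(z)^2+\sqrt{n_z}\,|\nabla_{J(z)}h(z)|^2\Big).$$

For each tuple $i=(i_0,(i_z)_{z\in Z})$ of nonnegative integers, let

$$A_i=I+2^{-i_0}\Lambda_{(2^{i_z}-1)_z},\qquad\delta_i=\delta\prod_{j\in\{0\}\cup Z}\frac1{2(1+i_j)^2}.$$

These operators are deterministic, $A_0=I$, and $\sum_i\delta_i\le\delta$. Fix a balanced method. Let $\Omega_\delta$ be the event that (9) and (10) hold and that the bound of Lemma 4 holds for every pair $(A_i,\delta_i)$. It has probability at least $1-2\delta$. The next three lemmas hold on $\Omega_\delta$.

**Lemma 7.** *Let $e_j$ be a coordinate vector and let $r\ge0$ satisfy $x_t\pm re_j\in\mathcal X$. Then*

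$$\sigma_{t-1}(x_t\pm re_j)\le C(\eta_t+\beta_{t-1}r^2).$$

*Moreover, $\rho(x_t)\le C\beta_{t-1}^3\eta_t$.*

*Proof.* Write $\beta=\beta_{t-1}$, $y_\pm=x_t\pm re_j$ and $p_\pm=\mu(x_t)+e^K\eta_t-\mu(y_\pm)$. By (9) with $b=1$, we have $p_\pm\ge\sigma(y_\pm)\ge0$. Since $\|\mu\|_{C^2}\le C\beta$, we also have $p_++p_-\le C(\eta_t+\beta r^2)$. This proves the first claim, and bounds $|\mu(y_+)-\mu(y_-)|$ by the same quantity.

Now (2) gives $|f(y_+)-f(y_-)|\le C\beta(\eta_t+\beta r^2)$. By Taylor's theorem, for some $C_1\ge1$,

$$r|\partial_jf(x_t)|\le C_1\beta\eta_t+C_1\beta^2r^2.$$

Choose $r=\min\{|\partial_jf(x_t)|,x_{t,j},1-x_{t,j}\}/(2C_1\beta^2)$. The last term is then at most half of the left side. So the $j$th term of $F(x_t)$ is at most $4C_1^2\beta^3\eta_t$, and Lemma 5 applies. □

**Lemma 8.** *For every $T$,*

$$\Gamma_T\le C\ell_T,\qquad\max_{t\le T}\beta_t^2\le C\ell_T,\qquad\sum_{t\le T}\eta_t^2\le C\ell_T^2,\qquad\sum_{t\le T}\rho(x_t)^2\le C\ell_T^5.$$

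*Proof.* Let $G=\Gamma_T+\ell_T$ and $N=2+\sum_{t\le T}\rho(x_t)^2$. Lemma 4 with $A_0$ gives $\beta_t^2\le CG$ for $t\le T$. By Lemma 7 and (10), $N\le C\ell_TG^4$.

Let $P_0$ be the projection onto $H_0$ and put $A=I+T(I-P_0)$. Splitting $h$ into its two components gives

$$\langle h,B_Th\rangle\le CN\|h\|^2+CT\|(I-P_0)h\|^2,$$

so $B_T\preceq CNA$. By Lemma 6,

$$\Gamma_T\le\log\det(A+B_T)\le\log\det A+C\omega(N)\le C\ell_T+CN^{1/5}.$$

Thus $G\le C\ell_T+C\ell_T^{1/5}G^{4/5}$, which forces $G\le C\ell_T$. All four bounds follow. □

Let $n_z(T)$ be the number of the first $T$ queries that lie in $\mathcal X_z$.

**Lemma 9.** *There is a constant $q$ such that, for every $T$,*

$$\Lambda_{n(T)}\preceq\ell_T^qV_T,\qquad B_T\preceq\ell_T^q\big(I+\Lambda_{n(T)}\big).$$

*Proof.* Write $\ell=\ell_T$ and $n_z=n_z(T)$. For $x_t\in\mathcal X_z$, (12) gives

$$h(x_t)^2\le3h(z)^2+3|\nabla_Jh(z)|^2\rho(x_t)+C\|h\|^2\rho(x_t)^2.\tag{13}$$

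By Lemma 8 and the Cauchy–Schwarz inequality, the sum of $\rho(x_t)$ over the cell is at most $C\ell^{5/2}\sqrt{n_z}$. Summing (13) proves the second inequality.

For the first, fix $z$ and $h$ with $\|h\|_T\le1$. We must bound the term of $z$ in $\langle h,\Lambda_{n(T)}h\rangle$ by a power of $\ell$. If $n_z\le\ell^{C_2}$, where $C_2$ is a large constant, this follows from $\|h\|\le1$. Otherwise put $r=n_z^{-1/4}$. By Lemmas 8 and 7, some $t\le T$ with $x_t\in\mathcal X_z$ has

$$\eta_t\le C\ell r^2,\qquad\rho_z(x_t)\le C\ell^{5/2}r^2.$$

As $C_2$ is large, $x_t\pm re_j\in\mathcal X$ for every $j\in J(z)$. Let $y$ be $x_t$ or one of the points $x_t+re_j$ with $j\in J(z)$. By (1) and Lemma 7, $|h(y)|\le\sigma_{t-1}(y)\le C\ell r^2$. Also $\rho_z(y)\le C\ell^{5/2}r^2$. So (12) gives

$$|h(z)+\nabla_Jh(z)\cdot(y-z)_J|\le C\ell^{5/2}r^2.$$

Taking differences between these points yields $|\nabla_Jh(z)|\le C\ell^{5/2}r$. Since $|(x_t-z)_J|\le C\ell^{5/4}r$, it follows that $|h(z)|\le C\ell^4r^2$. The term of $z$ is therefore at most $C\ell^8$. □

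We can now show that the posterior is nearly calibrated and that the method leaves every wrong peak.

**Theorem 10.** *Under Assumptions 1 and 2, any balanced method satisfies the following for all $T$, with probability at least $1-\delta$:*

1. *$\beta_T^2\le Cw_T$, and hence $|\mu_T(x)-f(x)|\le C\sqrt{w_T}\,\sigma_T(x)$ for all $x\in\mathcal X$;*
2. *$R_T\le C\sqrt T\,\ell_Tw_T^{3/2}+C\delta^{-C}$;*
3. *$\sum_{t\le T}\Delta(x_t)^2\le\ell_T^C+C\delta^{-C}$.*

*In particular, $R_T=o(\sqrt T\log^{5/2}T)$ almost surely.*

*Proof.* We work on $\Omega_\delta$. Replacing $\delta$ by a fixed fraction of itself only changes the constants. Write $\ell=\ell_T$.

*Part 1.* Choose $i$ with $\ell^q\le2^{i_0}<2\ell^q$ and $2^{i_z}-1\le n_z(T)\le2(2^{i_z}-1)$. Lemma 9 gives

$$A_i\preceq2V_T,\qquad B_T\preceq4\ell^{2q}A_i.$$

The first relation implies $V_T^{-1}\preceq3(A_i+B_T)^{-1}$. The second allows us to apply Lemma 6 with $N=C\ell^5$. Also $\log(1/\delta_i)\le\log(1/\delta)+C\log\ell$. So Lemma 4 gives $\|V_T^{-1/2}S_T\|^2\le Cw_T$.

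*Part 2.* By (2), $f^*\le U_t(\beta_{t-1})$. Hence, for $t\le T$, (9) and Part 1 give

$$\Delta(x_t)\le U_t(\beta_{t-1})-\mu_{t-1}(x_t)+\beta_{t-1}s_t\le e^{Cw_T}\eta_t.$$

Since $\Delta\ge c$ outside $\mathcal X_{x^*}$, Lemma 8 and (4) yield

$$T-n_{x^*}(T)\le Ce^{Cw_T}\ell^2\le CT^{1/4}\delta^{-C}.\tag{14}$$

The right side is at most $\sqrt T+C\delta^{-C}$. For queries in $\mathcal X_{x^*}$, Lemmas 5 and 7 give the better bound

$$\Delta(x_t)\le C\rho(x_t)\le Cw_T^{3/2}\eta_t.\tag{15}$$

Finally, $\sum_{t\le T}\eta_t\le C\sqrt T\,\ell$ by Lemma 8.

*Part 3.* By (14), there is an integer $T_0\le C\delta^{-C}$ such that $n_{x^*}(t)\ge t/2$ for all $t\ge T_0$. For $t>T_0$ and $\|h\|_{t-1}\le1$, Lemma 9 then gives

$$|h(x^*)|\le\ell_t^Ct^{-1/2},\qquad|\nabla_Jh(x^*)|\le\ell_t^Ct^{-1/4}.\tag{16}$$

So for $t>T_0$,

$$\Delta(x_t)\le\beta_{t-1}\sigma_{t-1}(x^*)+U_t(1)-\mu_{t-1}(x_t)+\beta_{t-1}s_t\le\ell_t^C(t^{-1/2}+\eta_t).$$

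Squaring and summing proves Part 3.

For each fixed $\delta$ we have $w_T=o(\log T)$. The last claim thus holds with probability at least $1-\delta$ for every $\delta$. □

To remove the factor $\ell_T$ for E³I, we need a finer bound on its incumbents. Let

$$\tilde\sigma=\sigma_{t-1}+\Delta/\ell_t,\qquad\tilde Y=\sup_x|W(x)|/\tilde\sigma(x).$$

**Lemma 11.** *On $\Omega_\delta$, we have $\mathbb E_t\tilde Y\le C\sqrt{\log\ell_t}$ for all $t>T_0$.*

*Proof.* Write $\ell=\ell_t$ and $J=J(x^*)$. Cover $\mathcal X$ by the set $\{\rho_{x^*}\le r\}$ with $r=t^{-1/2}$ and the shells $\{r/2<\rho_{x^*}\le r\}$ with $r=2^it^{-1/2}$, $i\ge1$. At most $C\ell$ of these pieces are nonempty. On each of them, $\tilde\sigma\ge cr/\ell$ by (3) and Lemma 5.

The convex set $\{\rho_{x^*}\le r\}$ has diameter at most $C$ in the norm $|v|_r=|v_J|/\sqrt r+|v_{J^c}|/r$. If $\|h\|_{t-1}\le1$, then on this set $|\nabla h|\le C$, and (16) gives $|\nabla_Jh|\le\ell^C\sqrt r$. The same bounds hold for $f$. Hence $\mathrm d_t(x,y)$ and $|\tilde\sigma(x)-\tilde\sigma(y)|$ are at most $\ell^Cr|x-y|_r$ there.

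On each piece, the metric (6) is therefore at most $\ell^C|x-y|_r$. So Lemma 1 applies with $L=\ell^C$. □

This brings us to the main result.

**Theorem 12.** *Under Assumptions 1 and 2, run EI, or E³I with any fixed $M\in\{1,2,\dots,\infty\}$. With probability at least $1-\delta$,*

$$R_T\le C\sqrt T\,w_T^{5/2}+C\delta^{-C}\qquad\text{for all }T.$$

*Almost surely, $R_T=O\big(\sqrt T(\log\log T)^{5(d+1)/2}\big)$ for the square exponential kernel, and $R_T\le\sqrt T(\log T)^{o(1)}$ for every $C^\infty$ kernel.*

*Proof.* We use the numbers $\eta_t$ in (11).

*Step 1: most rounds have a low level.* Put $v_t^2=8\log\ell_t+2\log(1/\delta)$. For finite $M$, call round $t$ *bad* if one of its samples has

$$\tilde Y>\mathbb E_t\tilde Y+v_t\qquad\text{or}\qquad W(x^+)<-v_t\sigma^+.$$

For EI and for $M=\infty$, no round is called bad. By Lemma 1, round $t$ is bad with probability at most $2M\delta\ell_t^{-4}$. Thus $\sum_{t\text{ bad}}\ell_t^2/t$ has expectation at most $C\delta$, and is at most $C$ with probability $1-\delta$. We intersect this event with $\Omega_\delta$. Each interval $(T/2,T]$ then has at most $CT/\ell_T^2$ bad rounds. By Lemma 8, the sum of $\eta_t$ over them is at most $C\sqrt T$.

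Let $t>T_0$ and $\zeta=\mathbb E_t\tilde Y+v_t$. By Lemma 11, $\zeta\le C\sqrt{w_t}$. After increasing $T_0$ by a constant, $\zeta\le\ell_t/2$. With $\beta=\beta_{t-1}$, (2) gives $\Delta\le U_t(\beta)-\mu+\beta\sigma$. So any sample with $\tilde Y\le\zeta$ satisfies

$$g\le\mu+\zeta\sigma+\tfrac12\Delta\le\tfrac12\big(\mu+(2\zeta+\beta)\sigma\big)+\tfrac12U_t(\beta)\le U_t(2\zeta+\beta).$$

For $M=\infty$, such samples have probability at least $1/2$. In every case, then, a round $t>T_0$ that is not bad has $\xi_t\le2\zeta+\beta\le C\sqrt{w_t}$.

*Step 2: a dyadic block gains little information.* Let $T\ge2T_0$ be a power of two. Let $\mathcal T$ be the set of $t\in(T/2,T]$ with $x_t\in\mathcal X_{x^*}$, and let $B$ be the corresponding operator in Lemma 6. Let $\Lambda^*$ be $\Lambda_n$ with $n_{x^*}=T$ and all other counts zero, and put $A=I+\Lambda^*/(4\ell_T^q)$.

Since $n_{x^*}(T/2)\ge T/4$, Lemma 9 gives $A\preceq2V_{T/2}$. Summing (13) over $\mathcal T$ gives $B\preceq\ell_T^CA$. For $t\in\mathcal T$, let $B_{<t}$ be the part of $B$ from rounds before $t$. Then $V_{t-1}\succeq(A+B_{<t})/2$. The determinant identity behind (3), followed by Lemma 6, gives

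$$\sum_{t\in\mathcal T}s_t^2\le2\sum_{t\in\mathcal T}\langle k_{x_t},(A+B_{<t})^{-1}k_{x_t}\rangle\le C\log\det\big(I+A^{-1/2}BA^{-1/2}\big)\le Cw_T.$$

*Step 3: summation.* For $t\in\mathcal T$ that is not bad, (11) and Step 1 give $\eta_t\le C(\sqrt{w_T}+\sqrt T s_t)s_t$. By Step 2, these terms sum to at most $C\sqrt T\,w_T$. Adding the bad rounds and using (15), we obtain

$$\sum_{t\in\mathcal T}\Delta(x_t)\le C\sqrt T\,w_T^{5/2}.$$

Sum this over the dyadic blocks up to the first power of two beyond the horizon. Fewer than $2T_0$ rounds precede the first block, and (14) accounts for the queries outside $\mathcal X_{x^*}$. This proves the bound.

The almost sure statements follow because $\delta$ is arbitrary. For a $C^\infty$ kernel, $a$ can be taken arbitrarily small. □

## 4 Consequences and Sharpness

We now apply Theorem 10 to other methods and to refitted models. We then examine the Thompson sample maxima and the two terms of the regret bound.

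### 4.1 Other Acquisition Functions

**Proposition 13.** *Thompson sampling from the exact posterior is balanced. So is GP-UCB, which maximizes $\mu+b_t\sigma$, whenever $c\log(et)\le b_t^2\le C\log(et)$. Hence Theorem 10 applies to both.*

*Proof.* For GP-UCB, take $\eta_t=(1+b_t)s_t$. If $b\le b_t$, then $U_t(b)-\mu(x_t)\le b_ts_t$. If $b>b_t$, this bound increases by at most $Cb$, while $s_t\ge ct^{-1/2}\ge ce^{-Cb^2}$. This proves (9), and (3) gives (10).

For Thompson sampling, $x_t$ maximizes $g=\mu+W$. Let $Y=\sup|W|/\sigma$ and $\bar s_t^2=\mathbb E_ts_t^2$. For every $x$,

$$\mathrm{EI}(x;\mu^+)\le\mathbb E_t(g(x_t)-\mu^+)_+\le\mathbb E_t[Ys_t]\le C\sqrt{\ell_t}\,\bar s_t.$$

At $x^+$ this gives $\sigma^+\le C\sqrt{\ell_t}\,\bar s_t$. At a point attaining $U_t(b)$, the left side is at least $\sigma(x)\tau(-b)$. So $U_t(b)-\mu^+\le Ce^{b^2}\sqrt{\ell_t}\,\bar s_t$. Also $\mu^+-\mu(x_t)\le Ys_t+|W(x^+)|$. Thus (9) holds with

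$$\eta_t=C\big(\sqrt{\ell_t}\,\bar s_t+(1+Y)s_t+|W(x^+)|\big).$$

For $C\ge4\max_xk(x,x)$, the exponentials of the partial sums of $(\bar s_t^2/2-s_t^2)/C$ and of $(W(x^+)^2-2(\sigma^+)^2)/C$ are supermartingales. By Ville's inequality, both partial sums stay below $\log(3/\delta)$ with probability $1-2\delta/3$. As in Lemma 2, $Y\le C\sqrt{\ell_t}$ in all rounds with probability $1-\delta/3$. These bounds and (3) give (10). □

A fixed number of arbitrary initial queries may precede any of the methods. In those rounds $U_t(b)-\mu(x_t)\le C(\beta_{t-1}+b)$, so Lemma 4 allows the choice $\eta_t=C\sqrt{\ell_t}$.

### 4.2 Refitted Hyperparameters

**Proposition 14.** *After each round $t$, let a prior mean $m_t$, a kernel $k_t$ and a noise variance $\lambda_t$ be chosen from the data in any way. Suppose that $\|m_t\|\le C$ and $c\le\lambda_t\le C$, and that $k_t$ has RKHS $H$ with $c\|h\|\le\|h\|_{k_t}\le C\|h\|$. Then Theorems 10 and 12 and Proposition 13 hold for the refitted posterior.*

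*Proof.* Keep $V_t$, $S_t$, $\Gamma_t$ and $\beta_t$ as defined from $(k,\lambda)$. The refitted version of $\|\cdot\|_t$ is uniformly equivalent to $\|\cdot\|_t$. So the posterior standard deviation and the canonical metric change by bounded factors.

Let $\hat\mu_t$ be the refitted mean and put $h=\hat\mu_t-f$. Testing the normal equation of $\hat\mu_t$ against $h$ gives

$$\|h\|_{k_t}^2+\lambda_t^{-1}\sum_{i\le t}h(x_i)^2=\langle m_t-f,h\rangle_{k_t}+\frac\lambda{\lambda_t}\langle S_t,h\rangle\le C\beta_t\|h\|_t.$$

Thus $\|h\|_t\le C\beta_t$, and (2) holds with $C\beta_t$ in place of $\beta_t$. The proofs use the fitted posterior only within a single round, and only through these bounds. They therefore apply with different constants. □

For any kernel, this covers refitting the amplitude and noise variance within compact positive ranges. For Matérn kernels it also covers a bounded constant mean and a separate length scale for each coordinate, again within compact ranges. Indeed, constants lie in $H$ and the spectral densities are uniformly comparable, a fact also used in [5].

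The Matérn RKHS contains $C^\infty(\mathcal X)$. So, with smoothness above $2d$, refitted EI and E³I have regret $o(\sqrt T\log^{5/2}T)$ on every smooth function that satisfies Assumption 1.

### 4.3 Convergence of the Thompson Samples

Berk *et al.* [4] observed experimentally that the sampled maxima approach $f^*$. We can now prove this.

**Corollary 15.** *In the setting of Theorem 10, almost surely $\sup_x\sigma_T(x)=O((\log T)^{-1/2})$, $\sup_x|\mu_T(x)-f(x)|\to0$, and $\mathbb E_T|g^*-f^*|\to0$.*

*Proof.* On $\Omega_\delta$, choose $t\le T$ with $\eta_t\le C\ell_T/\sqrt T$, and let $b^2=(\log T)/(4K)$. For large $T$, (2) and (9) give

$$f(x)+(b-\beta_{t-1})\sigma_{t-1}(x)\le U_t(b)\le f^*+(\beta_{t-1}+T^{1/4})\eta_t=f^*+o(1).$$

Since $\max_{t\le T}\beta_t=o(\sqrt{\log T})$ and $\sigma_T\le\sigma_{t-1}$, the first two claims follow. The canonical metric of $W$ is at most $C|x-y|$, and its diameter tends to zero. So Dudley's entropy integral [3] gives $\mathbb E_T\sup|W|\to0$, which proves the third claim. □

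### 4.4 Lower Bounds

The first part below shows that the factor $\sqrt T$ cannot be improved, even with a constant depending on $f$. It uses a two-point argument of the kind in [11]. The second part shows that the term $\delta^{-C}$ cannot be replaced by a power of $\log(1/\delta)$. A related effect for Thompson sampling on two points appears in [15].

**Proposition 16.** *Let $k=k_{SE}$, and let the noise be independent $\mathcal N(0,\sigma_n^2)$ with $\sigma_n>0$.*

1. *For $\theta\in(0,1)^d$, the objective $k_\theta$ satisfies Assumption 1. For any method and almost every $\theta$, $R_T/\sqrt T$ does not tend to zero in probability on this objective.*
2. *Let $f\in H$ have an interior critical point $z$ with $0<f(z)<f^*$. For EI, E³I and Thompson sampling, $\mathbb P(R_T\ge cT)\ge\exp(-(\log T)^C)$ for all large $T$.*

*Proof.* Let $\mathcal E$ be an event of the first $T$ rounds on which $\sum_{t\le T}(f_1-f_2)(x_t)^2\le L$. Under $f_1$, the likelihood ratio $\mathcal L=d\mathbb P_{f_1}/d\mathbb P_{f_2}$ is a mean-one martingale times the exponential of this sum divided by $\sigma_n^2$. So

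$$\mathbb P_{f_1}(\mathcal E)^2\le\mathbb E_{f_1}[1_{\mathcal E}\mathcal L^{-1}]\;\mathbb E_{f_1}[1_{\mathcal E}\mathcal L]\le\mathbb P_{f_2}(\mathcal E)\,e^{L/\sigma_n^2}.\tag{17}$$

*Part 1.* The critical points of $k_\theta$ are the projections of $\theta$ onto the faces. Differentiation verifies Assumption 1.

Suppose that the claim fails, and fix a small $\varepsilon>0$. Then there is a set of $\theta$ of positive measure on which $\mathcal E_\theta=\{R_T\le\varepsilon\sqrt T\}$ has probability at least $1-\varepsilon$ for all $T$ beyond a common threshold. By Steinhaus' theorem, for large $T$ this set contains $\theta,\theta'$ with $|\theta-\theta'|=T^{-1/4}$.

The regret of $x$ under $k_\theta$ is at least $c|x-\theta|^2$. So $\mathcal E_\theta$ and $\mathcal E_{\theta'}$ are disjoint for small $\varepsilon$. Also $|k_\theta(x)-k_{\theta'}(x)|\le CT^{-1/4}(|x-\theta|+T^{-1/4})$, so we may take $L=C$ on $\mathcal E_\theta$. Then (17) gives $(1-\varepsilon)^2\le C\varepsilon$, a contradiction.

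*Part 2.* Let $f_1=f(z)k_z$ and $f_2=f$, so that $|f_1-f_2|\le C|x-z|^2$. By Part 3 of Theorem 10, the event $\sum_{t\le T}|x_t-z|^4\le(\log T)^C$ has probability at least $1/2$ under $f_1$. On this event, the regret for $f$ is at least $cT$. Now apply (17). □

In particular, with Gaussian noise and no stopping rule, E³I does not satisfy a bound $\sqrt T\,\mathrm{polylog}(T/\delta)$ of the form stated in [4].

## 5 Conclusion

We have shown that E³I, run on the unmodified posterior, finds the global maximum of a generic RKHS function from noisy evaluations. For the square exponential kernel its regret is optimal up to iterated logarithms. The same argument covers EI, Thompson sampling, GP-UCB with a logarithmic schedule, and refitted hyperparameters.

The bounds are not uniform over an RKHS ball, and their constants may be large. They do not cover degenerate critical points or kernels of smoothness at most $2d$. EI and E³I obey the same bound, so quantifying the early advantage of E³I reported in [4] would require control of the constants.

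## Appendix A: The Subspaces $H_\varepsilon$

**General kernels.** Let $r(x)$ be the Euclidean distance from $x$ to $Z$, so that $r(x)^2\le\rho(x)$. We build a finite set $\mathcal Y$ as follows. It contains $Z$. For each nonempty shell $\{2^{-i-1}<r\le2^{-i}\}$ with $2^{-i(\nu-2)}>\varepsilon$, it also contains an $(\varepsilon4^{-i})^{1/\nu}$-net of the shell.

Such a net needs at most $C\varepsilon^{-d/\nu}2^{-id(1-2/\nu)}$ points. Since $\nu>2$, we get $|\mathcal Y|\le C\varepsilon^{-d/\nu}$. Every $x$ has a point $y\in\mathcal Y$ with $|x-y|^\nu\le4\varepsilon r(x)^2$. In the shells without a net, the nearest point of $Z$ serves.

Let $H_\varepsilon$ consist of the functions whose derivatives of order less than $\nu$ vanish on $\mathcal Y$. It lies in $H_0$ and has codimension at most $C\varepsilon^{-d/\nu}$. By Taylor's theorem, its elements satisfy $|h(x)|\le C\|h\||x-y|^\nu\le C\varepsilon\|h\|\rho(x)$.

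**The square exponential kernel.** For a multi-index $\gamma$, the reproducing property gives

$$|\partial^\gamma h(x)|^2\le\|h\|^2\,l^{-2|\gamma|}\prod_j(2\gamma_j-1)!!\le C^{|\gamma|}\,|\gamma|!\,\|h\|^2.$$

If all derivatives of order less than $n$ vanish at the origin, Taylor's theorem yields $\|h\|_{C^2}\le C^n\sqrt{n!}\,\|h\|/(n-2)!$. This is at most $\varepsilon\|h\|$ for some $n\le C\log(e/\varepsilon)$. Let $H_\varepsilon$ consist of such functions in $H_0$. Its codimension is at most $Cn^d$, and (12) gives the required bound.

## Appendix B: Assumption 1 Is Generic

For the square exponential and Matérn kernels, $H$ is dense in $C^1(\mathcal X)$. So there are $\psi_1,\dots,\psi_d\in H$ such that the Jacobian of $\psi=(\psi_1,\dots,\psi_d)$ is everywhere within $1/2$ of the identity in operator norm. Then $\psi$ is injective, and every principal block of its Jacobian is invertible. We show that, for every $f\in H$, the function $f+\theta\cdot\psi$ satisfies Assumption 1 for almost every $\theta\in\mathbb R^d$.

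Fix a face with free coordinates $J$, and fix $\theta_{J^c}$. On this face, the equation $\nabla_J(f+\theta\cdot\psi)(x)=0$ expresses $\theta_J$ as a $C^1$ function of $x_J$. Singular Hessian blocks correspond to critical values of this function, which form a null set by Sard's theorem.

Now add the equation $\partial_j(f+\theta\cdot\psi)(x)=0$ for some $j\notin J$. With the other coordinates of $\theta$ fixed, this expresses $|J|+1$ coordinates as a $C^1$ function of $|J|$ variables, whose image is null. Fubini's theorem and a union over the faces give the conditions on critical points.

Finally, the convex function $\theta\mapsto\max_x(f+\theta\cdot\psi)(x)$ is differentiable almost everywhere. Each maximizer $x$ supplies the subgradient $\psi(x)$, so the maximizer is unique at every point of differentiability.
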